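# The Regret Cost of Local Iteration Disparity in Online Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In online vertical federated learning, sensors with different computing power may run different numbers of local iterations in the same round. The DAO-VFL algorithm of Wang et al. penalizes this disparity, which raises the question of how much regret a given disparity causes. We answer it for i.i.d. smooth convex losses and a shared learning rate. Suppose the iteration counts within each round differ by a factor of at most $1+\delta$ and denoising leaves a gradient error $\beta$. The best worst-case regret over all learning-rate sequences is then $\Theta(\sqrt T+(\delta T)^{2/3}+\beta T)$. If only the cumulative disparity $\Delta$ is bounded, the same law holds with $\Delta$ in place of $\delta T$, up to a factor $\sqrt{\log T}$ on that term. The lower bound needs only two scalar sensors, a noiseless channel, and iteration counts fixed before any data are drawn. It disproves the $O(\sqrt T)$ guarantee stated for DAO-VFL. It also shows that data-independent diagonal preconditioners with entries in $\{1,2\}$ can slow stochastic gradient descent to $T^{-1/3}$.

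**Index Terms**—Vertical Federated Learning, Online Learning, Local Iteration Disparity, Regret Lower Bounds

## I. Introduction

In vertical federated learning (VFL), several sensors observe different features of the same samples, and each trains one block of a joint model. Wang et al. [1] proposed Denoising and Adaptive Online VFL (DAO-VFL) for assembly lines, where samples arrive as a stream and sensor speeds fluctuate. In round $t$, sensor $k$ runs $E_{t,k}$ local iterations. A scheduler chooses these counts by trading accuracy and latency against a penalty on their disparity.

The analysis in [1] suggests that this penalty affects only constants. The regret bound stated there is $O(\sqrt T)$ for every bounded schedule when the channel is noiseless. We ask: *how much regret does a given amount of disparity cost?*

Two difficulties arise. First, the usual telescoping argument fails because the relative speeds of the blocks change over time. Second, known counterexamples correlate the step sizes with the data. A scheduler that observes only latencies and CPU frequencies creates no such correlation, so each update is, to first order, an unbiased descent step.

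We show that such a schedule can nevertheless turn sampling noise into steady uphill motion. Our contributions are as follows.

1. We prove regret $O(\sqrt T+(\delta T)^{2/3}+\beta T)$ under a per-round disparity cap $\delta$, and $O(\sqrt T+\Delta^{2/3}\sqrt{\log T}+\beta T)$ under a cumulative budget $\Delta$. Neither bound depends on the dimension.
2. We prove lower bounds against every learning-rate sequence, monotone or not. They match the first bound up to constants and the second up to $\sqrt{\log T}$.
3. At the learning rate $T^{-1/2}$ recommended in [1], counts in $\{1,2\}$ give worst-case regret $\Theta(T^{3/4})$. Without the assumption of bounded iterates, the regret can be linear.

Section II reviews related work. Sections III and IV describe the model and the algorithm. Section V gives the upper bounds, Section VI gives the lower bounds, and Section VII concludes. The proofs are in the appendices.

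## II. Related Work

### A. Vertical Federated Learning with Local Iterations

FedBCD [2] analyzes VFL with a common number of local iterations. Flex-VFL [3] allows heterogeneous, time-varying counts and bounds the average squared gradient norm. In horizontal federated learning, FedNova [4] shows that unequal counts reweight the clients' objectives, and corrects this by normalizing their updates. In our setting all parties descend the same objective. Gradient-norm guarantees also miss the effect we study, because the uphill motion occurs where the gradient is small.

### B. Online Vertical Federated Learning

Wang and Xu [5] obtain sublinear regret for online VFL, building on online gradient descent [6]. DAO-VFL [1] adds denoising and adaptive counts. We know of no earlier regret lower bound in terms of disparity.

### C. Stochastic Gradient Methods with a Varying Metric

Unequal counts act as a time-varying diagonal preconditioner for stochastic gradient descent (SGD). Sunehag et al. [7] prove convergence under varying metrics. For merely convex objectives, Yousefian et al. [8] obtain the rate $O(T^{-1/3+\epsilon})$ for a regularized quasi-Newton method. The exponent $1/3$ also appears in the last-iterate analysis of SGD in [9]. The exponent in our upper bound is therefore familiar when $\delta$ is constant. The dependence on disparity and the matching lower bounds are, to our knowledge, new. The failures described in [10], [11] rely on dependence between the preconditioner and the gradient sample, which is absent here.

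Our construction borrows the principle of a temperature ratchet from physics [12], and the observation that noise shifts SGD toward the flat side of an asymmetric valley [13]. The use of the Moreau envelope as a potential follows [14].

## III. System Model

A server $k=0$ and sensors $k=1,\dots,K$ hold the blocks of $\Theta=(\theta_0,\dots,\theta_K)$. Sensor $k$ maps its features to an embedding $h_k$. The batch collected in round $t$ defines the loss
$$F_t(\Theta)=\frac1N\sum_{n=1}^N l\big(\theta_0,\{h_k(\theta_k;x_k^{t,n})\}_{k=1}^K;y^{t,n}\big).$$
The batches are i.i.d., and $F=\mathbb EF_t$ has a minimizer $\Theta^*$. For the model $\Theta^t$ at the start of round $t$ and a model domain $\mathcal W$, the regret and the excess risk are
$$\mathrm{Reg}_T=\sum_{t=1}^TF_t(\Theta^t)-\min_{\Theta\in\mathcal W}\sum_{t=1}^TF_t(\Theta),\qquad e_t=\mathbb EF(\Theta^t)-F(\Theta^*).$$

## IV. DAO-VFL and Local Iteration Disparity

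Each round of DAO-VFL has three steps.

*1) Local Iteration Decisions:* Counts $E_{t,k}\in[E_{\min},E_{\max}]$ are chosen without seeing the current or future batches, where $E_{\max}\le\kappa E_{\min}$. We call the schedule *oblivious* if it is independent of the whole data stream.

*2) Embedding Exchange:* The sensors upload their embeddings. The server denoises them and broadcasts them with its head model.

*3) Model Updating:* Starting from $\theta_k^{t,0}=\theta_k^t$, party $k$ performs
$$\theta_k^{t,\tau+1}=\theta_k^{t,\tau}-\eta_t\big[\nabla_kF_t(\theta_k^{t,\tau},\Theta_{-k}^t)+b_k^{t,\tau}\big],\qquad 0\le\tau<E_{t,k},\tag{1}$$
and keeps the result as $\theta_k^{t+1}$. Here $b_k^{t,\tau}$ is the gradient error left after denoising.

The learning rates are deterministic and shared by all parties. We write $q_t=\eta_tE_{\min}\in[0,1]$. The *relative disparity* of round $t$ is
$$\delta_t=\frac{\max_kE_{t,k}}{\min_kE_{t,k}}-1.$$

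**Remark 1**: The penalty in [1] is $\sum_tH_t$, where $H_t=\sum_{k\ge1}|E_{t,k}-\bar E_t|$ and $\bar E_t$ is the mean sensor count. If the server's count lies within the range of the sensors' counts, then $H_t/(KE_{\max})\le\delta_t\le H_t/E_{\min}$. Thus $\sum_t\delta_t$ is a normalized form of that penalty.

**Remark 2**: Taking i.i.d. batches isolates the effect of disparity. An arbitrary stream can defeat (1) even with $\delta_t=0$, by the reweighting mechanism of [10]. For example, alternate linear losses with slopes $3$ and $-2$, and let all parties run one and two iterations, respectively.

## V. Regret Analysis

We use the following assumptions.

**Assumption 1.** Each $F_t$ is convex and differentiable.

**Assumption 2.** $\|\nabla F_t\|\le L$.

**Assumption 3.** Each $\nabla F_t$ is $\lambda$-Lipschitz.

**Assumption 4.** The set $\mathcal W$ is convex and compact, has diameter at most $R$, and almost surely contains $\Theta^*$ and every $\Theta^t$.

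**Assumption 5.** $\|b_k^{t,\tau}\|\le\beta_k$, where $\sum_k\beta_k^2\le\beta^2\le1$.

These correspond to the five assumptions of [1], written in Euclidean norms. Smoothness is imposed blockwise in [1], which for convex losses implies Assumption 3 with an extra factor $K+1$. In this section, constants depend only on $L,\lambda,R,\kappa$.

**Theorem 1.** *Under Assumptions 1–5, suppose $\delta_t\le\delta\le\kappa$ in every round. If $q_t>0$ is nonincreasing and $tq_t^{3/2}$ is nondecreasing, then*
$$\mathbb E\,\mathrm{Reg}_T\le C\Big[\frac1{q_T}+\sum_{t=1}^T\Big(q_t+\delta\sqrt{q_t}+\frac{\delta^2}{tq_t}\Big)+\beta T\Big].\tag{2}$$
*In particular, $q_t=\min\{t^{-1/2},(\delta t)^{-2/3}\}$ gives*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\sqrt T+(\delta T)^{2/3}+\beta T\big).$$

*Proof:* See Appendix A.

A cumulative penalty allows the scheduler to spread its disparity unevenly. The next theorem covers every such allocation.

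**Theorem 2.** *Under Assumptions 1–5, suppose the schedule is oblivious and $\sum_{t\le T}\delta_t\le\Delta$, with $T\ge2$. Let $n=\lceil\max\{\Delta,T^{3/4}\}\rceil$ and $q_t=\min\{t,n\}^{-2/3}$. Then*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\sqrt T+\Delta^{2/3}\sqrt{\log T}+\beta T\big).$$

*Proof:* See Appendix B.

Three consequences follow. First, counts that vary over time but agree within each round cost only a constant factor. Second, the choice $q_t=T^{-1/2}$ gives $O(\sqrt T+\delta T^{3/4}+\beta T)$. Third, if party $k$ uses its own rate $q_t/E_{t,k}$, in the spirit of [3], [4], then the proof of Theorem 1 applies with $\delta=0$. The next section shows that the disparity terms cannot be removed under a shared rate.

## VI. Worst-Case Local Iteration Decisions

*1) Instance:* There are two sensors with scalar embeddings $h_k=\theta_k$. The head has no trainable parameters, and we set $E_{t,0}=E_{t,1}$. Write $u=\theta_1+\theta_2$ and $z=\theta_1-\theta_2$, and let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. For i.i.d. symmetric labels $\xi_t\in[-1,1]$, define
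$$F_t(\Theta)=\alpha\big(f(u)+\xi_tu+\psi(z)\big),\tag{3}$$
where $f(0)=\psi(0)=0$ and
$$f'(u)=\big[u-\gamma|u|\big]_3,\qquad \psi'(z)=\big[[z]_\varepsilon+\operatorname{sgn}(z)\max\{|z|-\rho,0\}\big]_2.$$
Thus $f$ is an asymmetric valley, and $\psi$ has a gentle slope $\varepsilon$ with walls at $\pm\rho$. The minimizer is $\Theta^*=0$, and the run starts at $(u,z)=(0,\rho)$. The parameters are fixed in Appendices C and D.

*2) Schedule:* Fix an integer $m=E_{\min}$. A round is *cold* if its counts are $(m,m)$, and *hot* if they are $(2m,2m-1)$ or $(2m-1,2m)$. Hence $H_t\le1$, $\delta_t\le1/m$, and $\kappa=2$ suffices.

*3) Mechanism:* Informally, $u$ fluctuates on the scale $\sqrt q$, and more widely in hot rounds. Since the valley is asymmetric, alternating hot and cold phases makes $\mathbb Eu$ rise and fall. Sensor 1 receives the extra iteration when this mean rises, and sensor 2 receives it when the mean falls. Both choices increase $\mathbb Ez$, fast enough to overcome a slope of order $\sqrt q/m$. The mean of $u$ is deterministic, so the schedule needs no access to the data.

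**Theorem 3.** *There are absolute constants $c,R_0>0$ with the following property. For every $m\ge1$ and $q_1,\dots,q_T\in[0,1]$, there is a deterministic schedule of cold and hot rounds such that, whenever $\omega\in(0,1]$ satisfies*
$$\omega\sum_{t\le T:\ q_t<\omega^2}q_t\le m,\tag{4}$$
*some instance (3) satisfies Assumptions 1–5 with $L=\lambda=1$, $R=R_0$, $\beta=0$, and has*
$$e_t\ge c\,\omega/m\qquad\text{for every }t\le T.$$

*Proof:* See Appendices C and D.

**Corollary 1.** *Fix $K=2$, $L=\lambda=1$, $R=R_0$ and $\kappa\ge2$. Let $\mathcal R_T$ be the infimum over $(q_t)\in[0,1]^T$ of the largest expected regret over instances and oblivious schedules satisfying Assumptions 1–5.*

*(a) Under the cap $\delta_t\le\delta$, where $0\le\delta\le1$,*
$$\mathcal R_T=\Theta\big(\sqrt T+(\delta T)^{2/3}+\beta T\big).$$

*(b) Under the budget $\sum_t\delta_t\le\Delta$, where $0\le\Delta\le T$ and $T\ge2$,*
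$$c\big(\sqrt T+\Delta^{2/3}+\beta T\big)\le\mathcal R_T\le C\big(\sqrt T+\Delta^{2/3}\sqrt{\log T}+\beta T\big).$$

*Proof:* See Appendix D.

Removing the walls shows that Assumption 4 is essential.

**Theorem 4.** *For every $m\ge1$ and constant $q_t=q\in(0,1]$, there are a deterministic schedule of cold and hot rounds and an instance with coercive $F$, satisfying Assumptions 1–3 with $L=\lambda=1$ and having $\beta=0$, such that $e_t\ge cq^2(t-1)/m^2$ for all $t$. The constant $c>0$ and the initial distance to $\Theta^*$ are absolute.*

*Proof:* See Appendix D.

We draw three conclusions. First, on a noiseless channel the rate $\sqrt T$ survives a per-round cap exactly when $\delta=O(T^{-1/4})$. The critical cumulative disparity is $T^{3/4}$, up to a logarithmic factor.

Second, take $m=1$, $\eta_t=T^{-1/2}$ and $\omega=T^{-1/4}$. The sum in (4) is empty, so the expected regret is $\Omega(T^{3/4})$. Theorem 1 of [1] would give $O(\sqrt T)$ on this instance, and therefore does not hold as stated. Without the walls, Theorem 4 gives $\Omega(T)$.

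Third, the proof also covers the update $\Theta^{t+1}=\Theta^t-q_tA_t\nabla F_t(\Theta^t)$ with deterministic $A_t\in\{I,\operatorname{diag}(2,1),\operatorname{diag}(1,2)\}$. For any step sizes in $[0,1]$, such preconditioners can force excess risk $\Omega(T^{-1/3})$ at each of the first $T$ iterates and at every deterministically weighted average of them.

## VII. Conclusion

On i.i.d. streams, the regret caused by local iteration disparity grows as the two-thirds power of its cumulative amount. No shared learning-rate sequence avoids this cost, whereas normalizing each party's rate by its count does. The results are worst-case orders with unoptimized and very small lower-bound constants, and we make no claim about the size of the effect on real data. Whether the factor $\sqrt{\log T}$ in Theorem 2 is necessary remains open.

## Appendix A: Proof of Theorem 1

Write $g_t=\nabla F(\Theta^t)$ and $G_t^2=\mathbb E\|g_t\|^2$. Let $A_t$ be block diagonal with blocks $(E_{t,k}/E_{\min})I$.

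**Lemma 1.** $\sum_te_t\le\mathbb E\,\mathrm{Reg}_T\le\sum_te_t+LR\sqrt T$.

*Proof:* Since $\Theta^t$ is independent of $F_t$,
$$\mathbb E\,\mathrm{Reg}_T-\sum_te_t=TF(\Theta^*)-\mathbb E\min_{\mathcal W}\sum_tF_t\ge0.$$
Projected online gradient descent with step $R/(L\sqrt T)$ has regret at most $LR\sqrt T$ on every sequence of convex $L$-Lipschitz losses [6]. Its expected total loss is at least $TF(\Theta^*)$, which gives the upper bound. ∎

**Lemma 2.** *The iterates satisfy*
$$\Theta^{t+1}-\Theta^t=-q_tA_t\nabla F_t(\Theta^t)+r_t,\qquad\|r_t\|\le Cq_t(q_t+\beta),\tag{5}$$
$$e_{t+1}\le e_t-\tfrac12q_tG_t^2+Cq_t(q_t+\beta^2).\tag{6}$$
*If $q_t>0$ is nonincreasing and $\bar\delta_t\ge\delta_t$ is deterministic, then for every $i\le T$,*
$$\sum_{t=i}^Te_t\le\frac{R^2}{2q_T}+C_1\sum_{t=i}^T(\bar\delta_tG_t+q_t+\beta).\tag{7}$$

*Proof:* Let $d_\tau=\|\theta_k^{t,\tau}-\theta_k^t\|$ and $B_k=\|\nabla_kF_t(\Theta^t)\|+\beta_k$. Then $d_{\tau+1}\le(1+\lambda\eta_t)d_\tau+\eta_tB_k$, so $d_\tau\le\kappa e^{\kappa\lambda}q_tB_k$. Block $k$ of $r_t$ has norm at most $\kappa q_t(\lambda\max_\tau d_\tau+\beta_k)$. Summing squares gives (5).

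The batch $F_t$ is independent of $(\Theta^t,A_t)$, and $A_t\succeq I$. Smoothness therefore gives
$$e_{t+1}\le e_t-q_tG_t^2+Cq_t(q_t+\beta)G_t+Cq_t^2,$$
and Young's inequality gives (6).

The matrix $A_t$ is within $\kappa\delta_t$ in operator norm of $aI$ for some $a\ge1$. By convexity,
$$\langle A_tg_t,\Theta^t-\Theta^*\rangle\ge F(\Theta^t)-F(\Theta^*)-\kappa R\delta_t\|g_t\|.$$
Thus $D_t=\mathbb E\|\Theta^t-\Theta^*\|^2\le R^2$ satisfies $D_{t+1}\le D_t-2q_te_t+Cq_t(\bar\delta_tG_t+q_t+\beta)$. Dividing by $2q_t$ and summing gives (7). ∎

If $\delta=0$, then (7) suffices. Otherwise set $w_0=0$ and
$$w_t=\min\Big\{t,\ \frac{\delta}{q_t(\sqrt{q_t}+\beta)}\Big\}.$$
Both $tq_t^{3/2}$ and $tq_t$ are nondecreasing. Hence $w_t/t\le1$ is nonincreasing, and $w_t-w_{t-1}\le1$. Multiplying (6) by $w_t$ and summing by parts gives
$$\sum_tw_tq_tG_t^2\le2\sum_te_t+C\delta\sum_t(\sqrt{q_t}+\beta).$$
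Young's inequality gives
$$C_1\delta G_t\le\tfrac14w_tq_tG_t^2+C_1^2\Big(\frac{\delta^2}{tq_t}+\delta(\sqrt{q_t}+\beta)\Big).$$
Substitute both bounds in (7) and move $\frac12\sum_te_t$ to the left. Lemma 1 and $1/q_T+\sum_tq_t\ge2\sqrt T$ now give (2). The stated $q_t$ satisfies the hypotheses because $tq_t^{3/2}=\min\{t^{1/4},1/\delta\}$, and summing the terms of (2) gives the last claim. ∎

## Appendix B: Proof of Theorem 2

Condition on the schedule. We may assume that $T$ exceeds a constant. Put $q=n^{-2/3}$, so that $qT\le1/q\le C(\sqrt T+\Delta^{2/3})$.

By (2) with $\delta=\kappa$, the first $\min\{T,2n\}$ rounds contribute at most $C(1/q+\beta\min\{T,2n\})$ to $\sum_te_t$. We may therefore assume $T>2n$ and choose $i\in(n,2n]$ with $e_i\le C(\sqrt q+\beta)$. By (7) and Lemma 1, it remains to bound $\sum_{t\ge i}\delta_tG_t$.

*Step 1: Windows.* Divide the rounds from $i$ onward into windows of $\lfloor1/(2\kappa\lambda q)\rfloor$ rounds. Discard the final incomplete window, which contributes at most $C/q$. Let $\Gamma_j$ be the largest $G_t$ in window $j$.

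By (5) and orthogonality of martingale increments, any two iterates in window $j$ are within $\Gamma_j/(2\lambda)+C(\sqrt q+\beta)$ in $L^2$. Hence $G_t\ge\Gamma_j/2-C(\sqrt q+\beta)$ throughout the window. For some $c_2>0$, it follows that
$$q\sum_{t\in\text{window }j}G_t^2\ge c_2\Gamma_j^2-C(q+\beta^2).\tag{8}$$

Call $q\sum\delta_t$ over a window its mass, and put $c_3=c_2/(16\kappa)$. Mark every window of mass greater than $c_3$. Partition the other windows greedily into groups of mass at most $2c_3$, all but one of mass at least $c_3$. In each group, mark a window with the largest $\Gamma_j$.

The set $\mathcal M$ of marked windows has size at most $Q=1+q\Delta/c_3$, and $Q\le C/\sqrt q\le CqT$. By construction,
$$q\sum_{t\text{ unmarked}}\delta_tG_t^2\le2c_3\sum_{j\in\mathcal M}\Gamma_j^2,\qquad q\sum_t\delta_tG_t\le C\sum_{j\in\mathcal M}\Gamma_j.\tag{9}$$

*Step 2: Potential.* Let $\widetilde F_\nu(\Theta)=\min_X\{F(X)+\|X-\Theta\|^2/(2\nu)\}$. This function is $(1/\nu)$-smooth and lies between $F(\Theta^*)$ and $F$. Its gradient $p$ satisfies $p=\nabla F(\Theta-\nu p)$. With $g=\nabla F(\Theta)$, monotonicity and smoothness of $\nabla F$ give
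$$\langle g,p\rangle\ge\|p\|^2,\qquad\|p\|\le\|g\|,\qquad\|g-p\|\le\lambda\nu\|g\|.\tag{10}$$
Also, $\widetilde F_\nu(\Theta)$ is convex in $\nu$, with derivative $-\|p\|^2/2$.

Let $k_t$ be the number of rounds from $t$ to the next marked round, or to the end of the last window if there is none. Thus $k_t=0$ in marked rounds. Set $\nu_t=1/(4\kappa\lambda)+qk_t/2$ and $\nu_{i-1}=\nu_i$, and define
$$V_t=\mathbb E\widetilde F_{\nu_{t-1}}(\Theta^t)-F(\Theta^*)\in[0,e_t],\qquad p_t=\nabla\widetilde F_{\nu_t}(\Theta^t).$$
Since $\nu_t\ge\nu_{t-1}-q/2$, changing the parameter to $\nu_t$ raises the envelope at $\Theta^t$ by at most $q\|p_t\|^2/4$. Moreover, $\langle p_t,r_t\rangle\le q\|p_t\|^2/4+Cq(q^2+\beta^2)$. Smoothness and (5) then give
$$V_{t+1}\le V_t-q\,\mathbb E\big[\langle p_t,A_tg_t\rangle-\tfrac12\|p_t\|^2\big]+Cq(q^2+\beta^2)+Cq^2/\nu_t.\tag{11}$$
By (10), the bracket is at least $-\kappa\delta_t\|g_t\|^2$ in every round, and at least $\|g_t\|^2/4$ in marked rounds.

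*Step 3: Summation.* There are at most $Q+1$ unmarked stretches, so $\sum_t1/\nu_t\le CQ(\log T)/q$. Summing (11) and using (8), (9) and $q^3T\le q$ yields
$$\sum_{j\in\mathcal M}\Gamma_j^2\le C\big(\sqrt q+\beta+Qq\log T+qT\beta^2\big).$$
Apply Cauchy–Schwarz to the second part of (9). The bounds on $Q$ and the inequality $\sqrt{Q\beta}\le1+Q\beta$ give
$$\sum_{t\ge i}\delta_tG_t\le\frac Cq\big(1+qT\beta+Q\sqrt{q\log T}\big)\le C\Big(\frac1q+\beta T+\Delta\sqrt{q\log T}\Big).$$
Finally, $\Delta\sqrt q\le\Delta^{2/3}$. ∎

## Appendix C: Construction of the Schedule

From here on, constants are absolute. In particular, $c_0$, $C$ and the $O(\cdot)$ terms do not depend on $\alpha,\varepsilon,\rho,m,T$.

Fix $\gamma=10^{-14}$ and require $4\alpha\le\sqrt\gamma$. Let $\xi_t=[\varsigma\zeta_t]_1$ with independent standard Gaussian $\zeta_t$, and put $b=\varsigma\sqrt{2/\pi}$. Fix $\varsigma>0$ so small that $\|\xi_t-\varsigma\zeta_t\|_{L^2}\le\gamma b$. Extend a finite sequence of rates by $q_t=1$ for $t>T$.

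Let $a_t=\alpha\eta_t(E_{t,1}+E_{t,2})\le4\alpha$. This equals $p_t:=2\alpha q_t$ in a cold round and $rp_t$ in a hot round, where $r=2-1/(2m)\in[3/2,2)$. Starting from $\bar u_1=v_1=0$, define
$$\bar u_{t+1}=\bar u_t-a_t\big(f'(\bar u_t)+\xi_t\big),\qquad v_{t+1}=(1-a_t)^2v_t+a_t^2.$$
By induction, $|\bar u_t|\le2$, so the clipping in $f'(\bar u_t)$ is inactive, and $v_t\le4\alpha$. Write $s_t=\sqrt{v_t}$. The *weight* of an interval $[i,t)$ is $I(i,t)=\sum_{j=i}^{t-1}a_js_j$.

**Lemma 3.** *There is $c_0>0$ such that the rounds can be labeled hot or cold, deterministically, so that for all $i\le t$,*
$$\sum_{j\in[i,t),\ j\text{ hot}}|\mathbb E\bar u_{j+1}-\mathbb E\bar u_j|\ge c_0I(i,t)-C.$$

*Proof:* Let $\ell_1=0$ and $\ell_{t+1}=(1-a_t)\ell_t-a_t\xi_t$. Then
$$\bar u_{t+1}-\ell_{t+1}=(1-a_t)(\bar u_t-\ell_t)+\gamma a_t|\bar u_t|,$$
so $\bar u_t\ge\ell_t$ and $\mathbb E|\bar u_t-\ell_t|=\mathbb E\bar u_t$. Replacing each $\xi_j$ by $\varsigma\zeta_j$ changes $\ell_t$ by at most $\gamma bs_t$ in $L^2$. Therefore $\big|\mathbb E|\ell_t|-bs_t\big|\le\gamma bs_t$.

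Since $\mathbb E\bar u_{t+1}=(1-a_t)\mathbb E\bar u_t+\gamma a_t\mathbb E|\bar u_t|$, the normalized mean $\mu_t=\mathbb E\bar u_t/(\gamma b)\in[0,C]$ satisfies, under any labeling,
$$|\mu_{t+1}-\mu_t-a_t(s_t-\mu_t)|\le\gamma a_t(s_t+\mu_t).\tag{12}$$

We label the rounds in phases. Suppose all rounds before $\tau$ are labeled, and write $\mu=\mu_\tau$. Let $U_0$ and $U$ be the shortest intervals starting at $\tau$ on which $\sum p_t$ reaches $20$ and $22$, respectively. Tentatively make all of $U$ hot, and compute
$$I=\sum_Ua_ts_t,\qquad J=\sum_U|\mu_{t+1}-\mu_t|.$$

*Case 1: $J\ge\gamma I$.* Accept $U$ as a hot phase.

*Case 2: $J<\gamma I$.* We show that cooling lowers the mean. On $U$ we have $|\mu_t-\mu|\le\gamma I$ and $\sum_Ua_t\le46$. By (12),
$$\sum_Ua_t|s_t-\mu|\le100\gamma(I+\mu).$$
Hence $0<I\le93\mu$, and the left side is at most $10^4\gamma\mu$.

For $t\in U_0$, take the shortest interval starting at $t$ on which $\sum a_j\ge\sqrt\gamma$. It lies in $U$, and $s_j\ge(1-\sqrt\gamma)s_t$ on it. Thus $\sqrt\gamma\,((1-\sqrt\gamma)s_t-\mu)\le10^4\gamma\mu$, which gives
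$$s_t\le B:=1.01\mu\qquad(t\in U_0).$$

Now make $U_0$ cold instead, and mark the resulting quantities with primes. For $w_t=v_t'-v_t/r^2$,
$$w_{t+1}=(1-p_t)^2w_t+\big[(1-p_t)^2-(1-rp_t)^2\big]v_t/r^2.$$
The bracket is at most $(r-1)(1-(1-p_t)^2)$. With $\Pi_t=\prod_{j=\tau}^{t-1}(1-p_j)$, induction gives $w_t\le B^2(\Pi_t^2+(r-1)/r^2)$ on $U_0$. Consequently,
$$v_t'\le B^2(\Pi_t^2+1/r),\qquad s_t'\le B\big(\Pi_t+\sqrt{2/3}\big).$$

Let $A=\sum_{U_0}p_t\in[20,21]$. Since $\sum p_t\Pi_t\le1$, we have $\sum_{U_0}p_ts_t'\le0.88A\mu$. Summing (12) for the cold run, whose final mean is nonnegative, gives
$$(1-\gamma)\sum_{U_0}p_t\mu_t'\le\mu+0.88(1+\gamma)A\mu.$$
Hence some $t\in U_0$ has $\mu_t'\le0.95\mu$, and $t>\tau$ because $\mu>0$. Accept $[\tau,t)$ as a cold phase. Its weight is at most $19\mu\le400(\mu-\mu'_t)$.

Finally, fix any interval $[i,t)$, and let $J_{\rm hot}$ be the sum of $|\mu_{j+1}-\mu_j|$ over its hot rounds. Its incomplete phases, of which there are at most two, have total weight at most $92$. Its complete hot phases have total weight at most $J_{\rm hot}/\gamma$. Since $0\le\mu_j\le C$, the net decreases over its complete cold phases sum to at most $C+J_{\rm hot}$. Thus $I(i,t)\le C+(400+1/\gamma)J_{\rm hot}$, which proves the lemma. ∎

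To complete the schedule, choose $\sigma_t=E_{t,1}-E_{t,2}$ in each hot round to be the sign of $\mathbb E\bar u_{t+1}-\mathbb E\bar u_t$, with $+1$ on ties. This choice does not affect $\bar u$. In cold rounds $\sigma_t=0$. Define
$$Z_t=\sum_{j<t}\sigma_j(\bar u_{j+1}-\bar u_j).$$

**Lemma 4.** *For every $t\le T$, there is a random variable $W_t\ge0$ with $\mathbb EW_t\le3$ such that, simultaneously for all $i\le t$,*
$$Z_t-Z_i\ge c_0I(i,t)-4\sum_{j=i}^{t-1}a_j^2-W_t-C.$$

*Proof:* Since $f'$ is nondecreasing and $2$-Lipschitz, for all $x,y$,
$$\big|(x-a_jf'(x))-(y-a_jf'(y))\big|=|x-y|-a_j|f'(x)-f'(y)|.\tag{13}$$
Run two copies of $\bar u$ from time $t$ with the same noise. Telescoping (13) shows that $\phi_t(x)=\mathbb E[Z_{T+1}-Z_t\mid\bar u_t=x]$ is $1$-Lipschitz. The martingale $M_t=Z_t+\phi_t(\bar u_t)$ therefore satisfies
$$|(Z_t-\mathbb EZ_t)-(M_t-M_1)|\le4.\tag{14}$$
Given the past, $M_{t+1}$ is $2a_t$-Lipschitz in $\xi_t\in[-1,1]$. By Hoeffding's lemma, the conditional mean of $e^{M_t-M_{t+1}}$ is at most $e^{2a_t^2}$.

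Set $W_t=\max_{i\le t}\big(M_i-M_t-4\sum_{j=i}^{t-1}a_j^2\big)$. Then $W_1=0$ and
$$W_{t+1}=\max\{W_t+M_t-M_{t+1}-4a_t^2,\,0\}.$$
The function $\Phi(w)=e^w-1-w$ is nonnegative and vanishes at $0$, so
$$\mathbb E\Phi(W_{t+1})\le\mathbb E\big[e^{W_t-2a_t^2}-1-W_t\big]+4a_t^2\le(1-a_t^2)\,\mathbb E\Phi(W_t)+4a_t^2.$$
Hence $\mathbb E\Phi(W_t)\le4$ and $\mathbb EW_t^2\le8$. Lemma 3 gives $\mathbb E(Z_t-Z_i)\ge c_0I(i,t)-C$, and (14) completes the proof. ∎

## Appendix D: Proofs of the Lower Bounds

### A. Proof of Theorem 3

Let $\vartheta=1/(4m-1)$ and $\varepsilon=c_1\vartheta\omega$, where $c_1\le\alpha$ is chosen below. The loss (3) satisfies Assumptions 1–3 with $L=\lambda=1$. Write $y_t=f'(u_t)+\xi_t$, so $|y_t|\le4$.

*Step 1: Boundedness.* Each local step has length at most $6\alpha\eta_t$, and $f',\psi'$ are Lipschitz. Therefore
$$u_{t+1}-u_t=-a_t\big(y_t+\vartheta\sigma_t\psi'(z_t)+O(a_t)\big),$$
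$$z_{t+1}-z_t=-a_t\big(\psi'(z_t)+\vartheta\sigma_ty_t+O(a_t)\big).$$
Both increments have size at most $1$. If $|u_t|\ge2$, then $|f'(u_t)|\ge1.9$, whereas $|\xi_t|+\vartheta|\psi'|\le5/3$. If $|z_t|\ge\rho+2$, then $|\psi'(z_t)|=2$, whereas $\vartheta|y_t|\le4/3$. For small $\alpha$, the coordinate moves toward zero in each case.

Thus $|u_t|\le3$ and $|z_t|\le\rho+3$ under every schedule of cold and hot rounds. Assumption 4 holds with $\mathcal W=[-\rho-3,\rho+3]^2$, which also contains the unconstrained minimizer of $\sum_tF_t$.

*Step 2: Local iterations below the upper wall.* Suppose $z_t\le\rho-1$. Throughout round $t$ we can write $\psi'=\varepsilon-\chi$ with $\chi\ge0$.

If $\psi$ were absent, both sensors would have the same displacement $d^\tau$ after $\tau$ local steps, where
$$d^{\tau+1}-d^\tau=-\alpha\eta_t\big(f'(u_t+d^\tau)+\xi_t\big)=-\alpha\eta_t\big(y_t+O(a_t)\big).$$
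The difference between a sensor's true displacement and $d^\tau$ obeys a linear recursion with multipliers in $[0,1]$. Its inputs are $-\alpha\eta_t\psi'$ for sensor 1 and $+\alpha\eta_t\psi'$ for sensor 2. The final displacements are therefore
$$d^{E_{t,1}}+P^{(1)}+O(\varepsilon a_t)\quad\text{and}\quad d^{E_{t,2}}-P^{(2)}+O(\varepsilon a_t),$$
with $P^{(1)},P^{(2)}\ge0$. Add and subtract these, using $\alpha\eta_t\sigma_t=\vartheta\sigma_ta_t$, to obtain
$$\begin{aligned}u_{t+1}-u_t&=-a_ty_t+P_t'+O(a_t^2+\varepsilon a_t),\\ z_{t+1}-z_t&=-\vartheta\sigma_ta_ty_t+P_t+O(\vartheta a_t^2+\varepsilon a_t),\end{aligned}\qquad|P_t'|\le P_t.\tag{15}$$

Now suppose $z_j\le\rho-1$ for all $j\in[i,t)$. The sums in the rest of this step and in Step 3 run over this interval, and $I=I(i,t)$. Put $N_j=a_j|f'(u_j)-f'(\bar u_j)|$. By (13) and (15),
$$|u_{j+1}-\bar u_{j+1}|\le|u_j-\bar u_j|-N_j+P_j+C(a_j^2+\varepsilon a_j).$$
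Hence $\sum N_j\le5+\sum P_j+C\sum(a_j^2+\varepsilon a_j)$. Also, $-\sigma_ja_jy_j\ge Z_{j+1}-Z_j-N_j$. Summing the second line of (15) and discarding $(1-\vartheta)\sum P_j\ge0$ gives
$$z_t-z_i\ge\vartheta(Z_t-Z_i)-C-C\sum(\vartheta a_j^2+\varepsilon a_j).\tag{16}$$

*Step 3: Error terms.* From $v_{j+1}-v_j\ge a_j^2-2a_jv_j$ and $v_j\le4\alpha$,
$$\sum a_j^2\le1+4\sqrt\alpha\,I.\tag{17}$$
Let $S_j=\sqrt{v_j+\omega^2}\le2$. Since $S_{j+1}\le S_j+a_j$,
$$S_{j+1}-S_j+3a_js_j\ge\frac{a_j^2}{2S_j+a_j}+a_js_j\ge0.$$
If $q_j\ge\omega^2$, then $a_j\ge\alpha\omega^2$ and the middle expression is at least $\alpha\omega a_j/5$. Its second term gives this when $s_j\ge\omega$, and its first term gives it otherwise. The remaining rounds are controlled by (4) and $a_j\le q_j$. Hence
$$\omega\sum a_j\le\frac{15}\alpha(1+I)+m.\tag{18}$$
Combining (16)–(18) with Lemma 4, and using $c_1\le\alpha$ and $\vartheta m\le1$, gives
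$$z_t-z_i\ge\vartheta I\big(c_0-C\sqrt\alpha-Cc_1/\alpha\big)-W_t-C.$$
Fix $\alpha$, and then $c_1$, small enough that
$$z_t-z_i\ge\tfrac12c_0\vartheta I(i,t)-W_t-C.\tag{19}$$

*Step 4: Excess risk.* If $z_t\le\rho-1$, let $i-1$ be the last earlier round with $z_{i-1}>\rho-1$. It exists because $z_1=\rho$, and $z_i\ge\rho-2$. Inequality (19) holds pathwise, so it applies to this random $i$.

In all cases, therefore, $z_t\ge\rho-C-W_t$. Fix $\rho$ so large that $\mathbb Ez_t\ge2$. Since $f\ge0$ and $\psi(z)\ge\varepsilon(z-1)$,
$$e_t\ge\alpha\varepsilon(\mathbb Ez_t-1)\ge\alpha\varepsilon\ge c\,\omega/m.\qquad∎$$

The last step uses only the mean of the linear coordinate $z$, so it also covers deterministically weighted averages. For the preconditioned update of Section VI, Step 1 is unchanged, and (15) holds directly with $P_t=a_t\chi$ and $P_t'=\vartheta\sigma_tP_t$.

### B. Proof of Corollary 1

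The upper bounds are Theorems 1 and 2. For the lower bounds, it suffices to force each of the three terms separately.

For (a) with $\delta>0$, let $m=\lceil1/\delta\rceil$. If $m\le T$, then $\omega=(m/T)^{1/3}$ satisfies (4) for every sequence of rates. Theorem 3 and Lemma 1 give expected regret at least $c(T/m)^{2/3}\ge c(\delta T/2)^{2/3}$. If $m>T$, then $\delta T<1$ and this term is dominated by $\sqrt T$.

For (b) with $\Delta\ge1$, apply the same argument with $m=1$ to the first $\lfloor\Delta\rfloor$ rounds, and make all later rounds cold. The later rounds have $e_t\ge0$.

The other two terms are standard and use $E_{t,k}=1$. To force $\sqrt T$, take fair signs $\xi_t$ and $F_t=(\xi_t\theta_1+w(\theta_1))/4$, where $w(0)=0$ and $w'(x)=[\operatorname{sgn}(x)\max\{|x|-1,0\}]_2$. Iterates started at zero stay in $[-4,4]$ and have nonnegative expected loss. The best fixed model has total loss at most $-|\sum_t\xi_t|/4$, whose mean is $-\Omega(\sqrt T)$.

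To force $\beta T$, take $F_t'(\theta_1)=[\theta_1]_\beta$, start at $\theta_1=2$, and let the residual error cancel the gradient. Then $e_t\ge\beta$ for all $t$. ∎

### C. Proof of Theorem 4

Take $\omega=\sqrt q$, apply Lemma 3 to the infinite constant sequence, and replace $\psi'$ by $[z]_\varepsilon$. Then $F$ is coercive, and Step 1 still gives $|u_t|\le3$. Now $\psi'\le\varepsilon$ everywhere, so (19) holds with $i=1$ for every $t$.

No round has $q_j<\omega^2$, so (18) holds without the term $m$. It gives $I(1,t)\ge cq^{3/2}(t-1)-1$. For a sufficiently large absolute $\rho$, taking expectations in (19) yields
$$\mathbb Ez_t\ge1+c\,\vartheta q^{3/2}(t-1).$$
Therefore $e_t\ge\alpha\varepsilon(\mathbb Ez_t-1)\ge cq^2(t-1)/m^2$. ∎
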